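\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\K}{\mathcal K}
\newcommand{\uu}{\mathbf u}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A third-order estimate for quadratic optimal transport from a log-concave measure, and the complexity of semi-discrete variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a log-concave density on $\R^d$ and let $\nu_0,\nu_1$ be any two probability measures with finite second moments. We prove that $w(s)=W_2^2(\mu,(1-s)\nu_0+s\nu_1)$ is locally $\mathcal C^{2,1}$ on $(0,1)$ and satisfies $|w'''|\le \frac{3}{2s(1-s)}\,w''$. For targets on $N$ points, the same inequality holds for every amount of entropic regularization. Consequently the transport cost is comparable to its quadratic Taylor model as long as each target mass changes by a small relative amount, whatever the number and position of the points. This comparison extends to sources lying within a factor $\chi$ of a log-concave density. For such sources we study the minimization of $W_2^2(\mu,\nu)+F(\nu)$, where $F$ is convex, lower semi-continuous and finite at the uniform measure. A continuation scheme along the entropic trajectory reaches accuracy $\delta$ after $O(\chi^2\sqrt N\log N\log(\chi N\Omega/\delta))$ steps, where $\Omega$ bounds the initial gap. Each step solves one transport problem with fixed marginals and minimizes a quadratic function plus $F$. If the optimal masses are known in advance up to a factor $\kappa$, a damped Newton method needs only $O(\chi^2\kappa\log(\Omega/\delta))$ steps, independently of $N$, $d$ and the regularization.
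\end{abstract}

\section{Introduction}\label{sec:intro}

Many models ask for a probability measure that is cheap to reach from a given one and also makes a second energy small. With the quadratic transport cost they take the form
\begin{equation}\label{eq:general}
\inf_{\nu\in\mathcal P(Y)}\ W_2^2(\mu,\nu)+F(\nu)\ .
\end{equation}
The choice of $F$ determines the application:
\begin{itemize}
\item If $F$ is a multiple of $W_2^2(\rho,\cdot)$, the minimizers are displacement interpolants \cite{McC} and hedonic equilibria \cite{Eke}. A sum of such terms gives Wasserstein barycenters \cite{AC}.
\item If $F$ is an internal energy or a density constraint, \eqref{eq:general} is one step of the Jordan--Kinderlehrer--Otto scheme \cite{JKO}.
\item If $F$ combines congestion and interaction, the minimizers are Cournot--Nash equilibria \cite{BC}.
\end{itemize}

Suppose that $Y$ has $N$ points. Cances, Nenna, Omarov and Pass \cite{CNOP} add an entropy with weight $1-t$ to \eqref{eq:general}. When $F^*$ is smooth and strongly convex, they characterize the resulting curve of solutions by a well-posed ODE, which starts from an explicit point at $t=0$ and tends to the solution of \eqref{eq:general} at $t=1$. This builds on \cite{Del,HNP,NOP}, where the marginals are fixed. Their analysis leaves open how many steps are needed to follow the curve.

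To answer this question one must know how far a quadratic model of the transport cost can be trusted. The available estimates degenerate. In the regularized dual, the third derivative is controlled by the second with a constant of order $1/(1-t)$, as for logistic losses \cite{Bach}. At $t=1$, the estimates behind the Newton methods of Kitagawa, M\'erigot and Thibert \cite{KMT} and of Bansil and Kitagawa \cite{BK} depend on the number and configuration of the points. For fixed marginals, an algorithm with running time $N^{O(d)}\log(1/\delta)$ is given in \cite{ARSY}. For a general convex $F$, the best high-accuracy bound we know is that of cutting-plane methods \cite{Vai}, which call a transport solver $O(N\log(N/\delta))$ times. For continuous targets, linearization results rely on regularity theory for the Monge--Amp\`ere equation \cite{Loe,GS}. An exception is the point $\nu=\mu$, where $W_2$ can be compared directly with an $H^{-1}$ norm \cite{Pey}.

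We show that these degeneracies disappear when the variable is the free marginal $\nu$ and a step is measured by the largest \emph{relative} change of a mass.

\subsection*{Contributions}

The cost is quadratic, and $T_t(\nu)$ denotes the regularized transport cost from $\mu$ to $\nu$.

\begin{enumerate}
\item \textbf{A universal third-order estimate.} If $\mu$ is log-concave, then for all $t<1$
\[
|D^3T_t(\nu)[q,q,q]|\le \tfrac32\,\osc(q/\nu)\,D^2T_t(\nu)[q,q]
\]
(Theorem~\ref{thm:main}). In particular $\alpha T_t(\nu)-\sum_j\log\nu_j$ is self-concordant for every $\alpha\ge0$.

\item \textbf{Arbitrary targets.} For log-concave $\mu$, the estimate passes to $W_2^2(\mu,\cdot)$ at every target with finite second moment, including singular ones. The Kantorovich potential is differentiable, in $L^1$, under bounded reweightings of the target (Theorem~\ref{thm:limit}).

\item \textbf{Rough sources.} If $\mu$ lies within a factor $\chi$ of a log-concave density, $T_t$ remains comparable to a quadratic model, with constants depending only on $\chi$ (Theorem~\ref{thm:rough}). This covers all measurable densities bounded above and away from zero on a convex body. The next two results hold for such sources and convex $F$.

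\item \textbf{A Newton rate independent of the discretization.} If the optimal masses are known up to a factor $\kappa$, a damped Newton method converges at the rate $1-1/(8\chi^2\kappa)$ for every $t\in(0,1]$ (Theorem~\ref{thm:newton}).

\item \textbf{Complexity of following the trajectory.} If $F$ is finite at the uniform measure, one Newton step per node of a geometric grid of ratio $1+h$ follows the trajectory with $\ell^1$ error $O(\chi^2 h\sqrt N\log N)$, uniformly as $t\to1$. This solves \eqref{eq:general} to high accuracy in $\chi^2\sqrt N$ steps, up to logarithms. If the trajectory stays within a factor $\kappa$ of the uniform measure, $\sqrt N$ can be replaced by $\kappa$ (Theorem~\ref{thm:path}).
\end{enumerate}

The starting point is the log-concavity of the mass of a Laguerre cell as a function of the weights. This appears in Caplin and Nalebuff \cite{CN} and in Benamou, Carlier, M\'erigot and Oudet \cite[Lemma 2.4]{BCMO}. Related inequalities give lower bounds on the dual Hessian in \cite{DM,Del}. Our main step is to view that Hessian as the generator of a Markov chain and to integrate the third derivative along its semigroup, in the manner of \cite{BGL}. The resulting inequality is a form of the compatibility condition of Nesterov and Nemirovskii \cite{NN}. The algorithms then follow known patterns: box-constrained Newton steps \cite{CMTV,KSJ} and proximal path following \cite{NN,TKC}.

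Our bounds count transport problems solved, not arithmetic operations. They concern the scheme defined below, not the Runge--Kutta scheme used in \cite{CNOP}. General twisted costs and nonconvex $F$ are not covered.

\subsection*{Organization}

Section~\ref{sec:prelim} fixes notation and records two consequences of log-concavity. Section~\ref{sec:third} proves the third-order estimate, and Section~\ref{sec:ext} extends it. Section~\ref{sec:newton} analyzes a Newton step in the free marginal, and Section~\ref{sec:ode} uses it to follow the trajectory. Section~\ref{sec:examples} gives examples.

\section{Problem Statement and Preliminary Results}\label{sec:prelim}

Let $y_1,\dots,y_N\in\R^d$ be distinct, with $N\ge2$. Put $c(x,y)=|x-y|^2$ and $c_j=c(\cdot,y_j)$. We write $\Delta$ for the probability simplex in $\R^N$, $\Delta^\circ$ for its relative interior, and $V=\{q\in\R^N:\sum_jq_j=0\}$. Quotients, inequalities and absolute values of vectors in $\R^N$ are taken componentwise, and $\osc(a)=\max_ja_j-\min_ja_j$.

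A probability measure on $\R^d$ is \emph{log-concave} if it has a density $e^{-U}$ with $U:\R^d\to\R\cup\{\infty\}$ convex. For $\chi\ge1$, we call a probability measure $\mu$ \emph{$\chi$-log-concave} if
\begin{equation}\label{eq:chi}
\lambda\mu_0\le\mu\le\chi\lambda\mu_0
\end{equation}
for some $\lambda>0$ and some log-concave probability measure $\mu_0$. All sources below are of this kind, so they are absolutely continuous and have finite second moments.

A plan $\gamma$ with first marginal $\mu$ is given by a measurable map $p:\R^d\to\Delta$. Its second marginal is $\nu_\gamma=\int p\dd\mu$, and its entropy is
\[
\Ent(\gamma)=\int\sum_jp_j\log p_j\dd\mu\in[-\log N,0]\ .
\]
For $t\in[0,1]$ set
\[
T_t(\nu)=\min_{\gamma:\,\nu_\gamma=\nu}\ t\int c\dd\gamma+(1-t)\Ent(\gamma)\ .
\]
Then $T_0(\nu)=\sum_j\nu_j\log\nu_j$, $T_1=W_2^2(\mu,\cdot)$, and
\begin{equation}\label{eq:bias}
tT_1-(1-t)\log N\le T_t\le tT_1\ .
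\end{equation}
The regularized problem of \cite{CNOP} is
\begin{equation}\label{eq:primal}
\boxed{\ \min_{\nu\in\Delta}\ J_t(\nu):=T_t(\nu)+tF(\nu)\ .\ }
\end{equation}

We recall the standard duality theory; see \cite{MT}. Define
\[
k_t(x,\psi)=(1-t)\log\sum_je^{\frac{\psi_j-tc_j(x)}{1-t}}\quad(t<1)\ ,\qquad
k_1(x,\psi)=\max_j\big(\psi_j-c_j(x)\big)\ ,
\]
and $\K(\psi,t)=-\int k_t(x,\psi)\dd\mu(x)$. Then
\begin{equation}\label{eq:dual}
T_t(\nu)=\sup_{\psi\in\R^N}\ \langle\psi,\nu\rangle+\K(\psi,t)\ .
\end{equation}
For each $\psi$, the gradient $\pi(x,\psi)=\nabla_\psi k_t(x,\psi)\in\Delta$ exists for almost every $x$. At $t=1$ its components are the indicators of the Laguerre cells. The vector of masses
\[
G(\psi)=-\nabla_\psi\K(\psi,t)=\int\pi(x,\psi)\dd\mu(x)\in\Delta
\]
is continuous in $\psi$ and does not change when a constant is added to $\psi$. If $\nu\in\Delta^\circ$, the supremum in \eqref{eq:dual} is attained, precisely at the solutions of $G(\psi)=\nu$. The optimal plan is then $p=\pi(\cdot,\psi)$.

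\begin{lem}\label{lem:logconcave}
Let $\mu$ be log-concave and $t\in[0,1]$. Each $G_j$ is log-concave on $\R^N$, and $G$ is differentiable wherever all its components are positive.
\end{lem}

\begin{proof}
The differences $c_j-c_k$ are affine in $x$. For $t<1$ the function
\[
-\log\pi_j(x,\psi)=\log\sum_k\exp\frac{\psi_k-\psi_j+t(c_j(x)-c_k(x))}{1-t}
\]
is therefore convex in $(x,\psi)$. For $t=1$, $\pi_j$ can be taken to be the indicator of a convex set of pairs $(x,\psi)$. Pr\'ekopa's theorem \cite{Pre} states that marginals of log-concave functions are log-concave, and this gives the first claim.

Suppose $G(\psi)>0$. A supergradient of $\log G_k$ at $\psi$ provides a smooth function $\phi_k\ge G_k$ with equality at $\psi$. Hence $1-\sum_{k\ne j}\phi_k\le G_j\le\phi_j$, with equalities at $\psi$. So $G_j$ is differentiable there.
\end{proof}

Now let $t<1$, so that $G$ is smooth and positive. Fix $\psi$ and write $\nu=G(\psi)$. The matrix
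\[
L=DG(\psi)=\frac1{1-t}\int\big[\diag(\pi)-\pi\pi^T\big]\dd\mu
\]
is symmetric, with negative off-diagonal entries and zero row sums. Its kernel consists of the constants, and $L^{-1}$ denotes its inverse on $V$. Put
\[
A=\diag(\nu)^{-1}L\ ,\qquad
\Theta(u,v,w)=-D^3_\psi\K(\psi,t)[u,v,w]=\sum_ju_j\,D^2G_j(\psi)[v,w]\ .
\]
The trilinear form $\Theta$ is symmetric. It vanishes if one of its arguments is constant.

The next lemma is a discrete counterpart of the classical inequality $\int|D^2v|^2\le\int(\Delta v)^2$ on convex domains.

\begin{lem}\label{lem:mixed}
Let $\mu$ be log-concave and $t<1$. For all $u,v\in\R^N$,
\[
|\Theta(u,v,v)|\le\osc(u)\sum_j\nu_j(Av)_j^2\ .
\]
\end{lem}

\begin{proof}
Let $H_j=-D^2(\log G_j)(\psi)[v,v]$, which is nonnegative by Lemma~\ref{lem:logconcave}. Since $D(\log G_j)(\psi)[v]=(Av)_j$, we have
\[
D^2G_j(\psi)[v,v]=\nu_j(Av)_j^2-\nu_jH_j\ .
\]
The left-hand sides sum to zero, because $\sum_jG_j=1$. Thus $\Theta(u,v,v)$ is the difference of the integrals of $u$ against two nonnegative measures, each of mass $\sum_j\nu_j(Av)_j^2$.
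\end{proof}

\section{The Third-Order Estimate}\label{sec:third}

Taking $u=v$ in Lemma~\ref{lem:mixed} does not compare $\Theta(v,v,v)$ with $\langle v,Lv\rangle$. The factor $\osc(v)$ reflects the slow modes of $A$, while the sum reflects the fast ones. The semigroup of $A$ separates these scales.

\begin{prop}\label{prop:semigroup}
Let $\mu$ be log-concave and $t<1$. For all $v\in\R^N$,
\[
|\Theta(v,v,v)|\le\tfrac32\,\osc(Av)\,\langle v,Lv\rangle\ .
\]
\end{prop}

\begin{proof}
The point $\psi$, and with it $A$, $L$ and $\Theta$, stays fixed. For $s\ge0$ set $v_s=e^{-sA}v$ and $a_s=Av_s=e^{-sA}Av$.

The matrix $-A$ has nonnegative off-diagonal entries and zero row sums. Hence $e^{-sA}$ is a stochastic matrix and $\osc(a_s)\le\osc(Av)$. Moreover, $A$ is self-adjoint and nonnegative on $\ell^2(\nu)$, and its kernel consists of the constants. So $v_s$ converges to a constant as $s\to\infty$.

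By the symmetry of $L$ and $\Theta$,
\[
\frac{\mathrm d}{\mathrm ds}\langle v_s,Lv_s\rangle=-2\sum_j\nu_j(a_s)_j^2\ ,\qquad
\frac{\mathrm d}{\mathrm ds}\Theta(v_s,v_s,v_s)=-3\,\Theta(a_s,v_s,v_s)\ .
\]
Lemma~\ref{lem:mixed}, applied to the pair $(a_s,v_s)$, gives
\[
\Big|\frac{\mathrm d}{\mathrm ds}\Theta(v_s,v_s,v_s)\Big|
\le-\frac32\,\osc(Av)\,\frac{\mathrm d}{\mathrm ds}\langle v_s,Lv_s\rangle\ .
\]
Both $\Theta(v_s,v_s,v_s)$ and $\langle v_s,Lv_s\rangle$ tend to zero. Integrating over $(0,\infty)$ proves the claim.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu$ be log-concave and $t\in[0,1)$. Then $T_t$ is smooth on $\Delta^\circ$, and for all $\nu\in\Delta^\circ$ and $q\in V$,
\begin{equation}\label{eq:main}
\boxed{\ |D^3T_t(\nu)[q,q,q]|\le\tfrac32\,\osc(q/\nu)\,D^2T_t(\nu)[q,q]\ .\ }
\end{equation}
Let $G(\psi)=\nu$ and $L=DG(\psi)$. Then $D^2T_t(\nu)[q,q]=\langle q,L^{-1}q\rangle$. If $|q|\le r\nu$ with $r<1$, then
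\begin{equation}\label{eq:taylor}
\frac{1-r}{2}\,\langle q,L^{-1}q\rangle\le T_t(\nu+q)-T_t(\nu)-\langle\psi,q\rangle\le\frac1{2(1-r)}\,\langle q,L^{-1}q\rangle\ .
\end{equation}
\end{thm}

\begin{proof}
The function $\K(\cdot,t)$ has a negative definite Hessian on $V$, and every $\nu\in\Delta^\circ$ is a value of $G$. Hence $G:V\to\Delta^\circ$ is a diffeomorphism. By \eqref{eq:dual} its inverse is $\nabla T_t$.

Assume $q\ne0$. Let $\psi(s)\in V$ solve $G(\psi(s))=\nu+sq$, and put $v=\psi'(0)$. Differentiating once and twice at $s=0$ gives
\[
Lv=q\ ,\qquad L\psi''(0)=-D^2G(\psi)[v,v]\ .
\]
The function $E(s)=D^2T_t(\nu+sq)[q,q]=\langle q,\psi'(s)\rangle$ therefore satisfies
\[
E(0)=\langle v,Lv\rangle=\langle q,L^{-1}q\rangle\ ,\qquad
E'(0)=\langle v,L\psi''(0)\rangle=-\Theta(v,v,v)\ .
\]
Since $Av=q/\nu$, Proposition~\ref{prop:semigroup} is exactly \eqref{eq:main}.

Now let $|q|\le r\nu$ and $s\in[0,1]$. Then $\osc(q/(\nu+sq))\le2r/(1-sr)$. Applying \eqref{eq:main} at $\nu+sq$ gives $|E'(s)|\le\frac{3r}{1-sr}E(s)$, and so
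\[
1-3sr\le(1-sr)^3\le E(s)/E(0)\le(1-sr)^{-3}\ .
\]
The middle term of \eqref{eq:taylor} equals $\int_0^1(1-s)E(s)\dd s$. We conclude with
\[
\int_0^1(1-s)(1-3sr)\dd s=\frac{1-r}2\ ,\qquad\int_0^1\frac{1-s}{(1-sr)^3}\dd s=\frac1{2(1-r)}\ .\qedhere
\]
\end{proof}

\begin{rem}[Self-concordance]
Let $\alpha\ge0$ and $\Psi(\nu)=\alpha T_t(\nu)-\sum_j\log\nu_j$. Put $x=\|q/\nu\|_2$ and $y^2=\alpha D^2T_t(\nu)[q,q]$. Then \eqref{eq:main} gives
\[
|D^3\Psi[q,q,q]|\le3xy^2+2x^3\le2(x^2+y^2)^{3/2}=2\big(D^2\Psi[q,q]\big)^{3/2}\ .
\]
So $\Psi$ is self-concordant with the standard constant of \cite{NN}.
\end{rem}

\section{Arbitrary Targets and Rough Sources}\label{sec:ext}

The constants in Theorem~\ref{thm:main} depend neither on $t$ nor on $Y$. We can therefore remove the regularization and the discretization together.

\begin{thm}\label{thm:limit}
Let $\mu$ be log-concave.
\begin{enumerate}
\item[(i)] Let $\nu$ be any probability measure on $\R^d$ with finite second moment. Let $\mathcal B$ be the open unit ball of $L_0^\infty=\{f\in L^\infty(\nu):\int f\dd\nu=0\}$. Then $W(f)=W_2^2(\mu,(1+f)\nu)$ is twice Fr\'echet differentiable on $\mathcal B$, and $D^2W$ is locally Lipschitz. For $r=\|f\|_\infty<1$,
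\[
\frac{1-r}2\,D^2W(0)[f,f]\le W(f)-W(0)-DW(0)[f]\le\frac1{2(1-r)}\,D^2W(0)[f,f]\ .
\]
\item[(ii)] Let $\psi_f$ be the Kantorovich potential on the target side for the pair $(\mu,(1+f)\nu)$. The map $f\mapsto\psi_f$ is differentiable from $\mathcal B$ to $L^1(\nu)/\R$, with locally Lipschitz derivative.
\item[(iii)] Let $\nu_0,\nu_1$ be probability measures with finite second moments, and $\nu_s=(1-s)\nu_0+s\nu_1$. Then $w(s)=W_2^2(\mu,\nu_s)$ is locally $\mathcal C^{2,1}$ on $(0,1)$, and
\[
|w'''(s)|\le\frac{3}{2s(1-s)}\,w''(s)\qquad\text{for almost every }s\ .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose finitely valued maps $S_n$ converging to the identity in $L^2(\nu)$. Let $Y_n$ be the support of $S_{n\#}\nu$. Unless $\nu$ is a Dirac mass, which is a trivial case, we may assume $|Y_n|\ge2$. Choose $t_n<1$ with $(1-t_n)\log|Y_n|\to0$. The functions
\[
W_n(f)=T_{t_n}\big(S_{n\#}((1+f)\nu)\big)
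\]
are smooth on $\mathcal B$. The squared Wasserstein distance between $(1+f)\nu$ and its image under $S_n$ is at most $2\|S_n-\mathrm{id}\|_{L^2(\nu)}^2$. Together with \eqref{eq:bias}, this shows that $W_n\to W$ uniformly on $\mathcal B$, and that $|W_n|\le M$ for some constant $M$.

Fix $r<1$, $\|f\|_\infty\le r$ and $\|g\|_\infty\le(1-r)/2$. Then $|S_{n\#}(g\nu)|\le\frac12S_{n\#}((1+f)\nu)$. Adding the lower bounds in \eqref{eq:taylor} for the directions $g$ and $-g$ gives
\[
\tfrac12D^2W_n(f)[g,g]\le W_n(f+g)+W_n(f-g)-2W_n(f)\le4M\ .
\]
Then \eqref{eq:main} gives $|D^3W_n(f)[g,g,g]|\le12M$. By polarization, the norms of $D^2W_n$ and $D^3W_n$ are bounded on each ball of radius less than one, uniformly in $n$.

Let $U=W_n-W_m$. For $\|f\|_\infty\le r$, $\|g\|_\infty\le1$ and $0<s\le(1-r)/2$, Taylor's formula for centered differences yields
\[
|DU(f)[g]|\le\frac{\sup|U|}{s}+C_rs^2\ ,\qquad
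|D^2U(f)[g,g]|\le\frac{4\sup|U|}{s^2}+C_rs\ .
\]
Letting $n,m\to\infty$ and then $s\to0$, we see that $DW_n$ and $D^2W_n$ are uniformly Cauchy on the ball of radius $r$. So $W_n\to W$ in $\mathcal C^2$ there, and $D^2W$ is Lipschitz there. The two inequalities follow by passing to the limit in \eqref{eq:taylor}.

(ii) By Kantorovich duality, any optimal potential $\psi_f\in L^1(\nu)$ is a subgradient of $W$ at $f$. Hence $DW(f)[g]=\int\psi_fg\dd\nu$. The space $L^1(\nu)/\R$ embeds isometrically as a closed subspace of the dual of $L_0^\infty$, so the claim follows from (i).

(iii) Fix $s_0\in(0,1)$ and apply (i) with $\nu=\nu_{s_0}$. The measure $\nu_1-\nu_0$ has a bounded density with respect to $\nu$. So $w$ is $\mathcal C^{2,1}$ near $s_0$, and $w_n(s)=T_{t_n}(S_{n\#}\nu_s)$ converges to $w$ in $\mathcal C^2$ there. We have
\[
-\frac1{1-s}\le\frac{S_{n\#}(\nu_1-\nu_0)}{S_{n\#}\nu_s}\le\frac1s\ ,
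\]
so \eqref{eq:main} gives the stated inequality for $w_n$. That inequality says that $(\frac s{1-s})^{3/2}w_n''$ is nondecreasing and $(\frac s{1-s})^{-3/2}w_n''$ is nonincreasing. Both properties pass to the limit.
\end{proof}

\begin{rem}\label{rem:one}
Take $\nu\in\Delta^\circ$ and $t=1$. By part (ii) and Lemma~\ref{lem:logconcave}, we may differentiate the identity $G(\psi(\nu))=\nu$. This shows that $L=DG(\psi)$ is invertible on $V$ and that $D^2T_1(\nu)=L^{-1}$. Hence \eqref{eq:taylor} also holds at $t=1$. Here $L$ is the usual weighted Laplacian of the Laguerre diagram \cite{KMT}.
\end{rem}

For a rough density, $T_1$ need not be twice differentiable. A version of \eqref{eq:taylor} survives, because the dual remainder is monotone in the source.

\begin{thm}\label{thm:rough}
Let $\mu$ satisfy \eqref{eq:chi}, and let $t\in[0,1]$, $\nu\in\Delta^\circ$ and $G(\psi)=\nu$. Let $G^0$ be the mass map of $\mu_0$, and define
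\[
Q_\nu(q)=\big\langle q,\big(\lambda\,DG^0(\psi)\big)^{-1}q\big\rangle\ .
\]
Then for all $q\in V$ with $|q|\le\nu/(2\chi)$,
\begin{equation}\label{eq:rough}
\frac1{4\chi}\,Q_\nu(q)\le T_t(\nu+q)-T_t(\nu)-\langle\psi,q\rangle\le Q_\nu(q)\ .
\end{equation}
\end{thm}

\begin{proof}
Consider
\[
\mathcal D(v)=\int\big[k_t(x,\psi+v)-k_t(x,\psi)-\langle\pi(x,\psi),v\rangle\big]\dd\mu(x)\ ,
\]
and let $\mathcal D_0$ be the same integral against $\mu_0$. The integrand is nonnegative, since $k_t$ is convex in $\psi$. Hence $\lambda\mathcal D_0\le\mathcal D\le\chi\lambda\mathcal D_0$. Taking Legendre transforms,
\[
\chi\lambda\,\mathcal D_0^*\Big(\frac q{\chi\lambda}\Big)\le\mathcal D^*(q)\le\lambda\,\mathcal D_0^*\Big(\frac q\lambda\Big)\ .
\]
By \eqref{eq:dual}, $\mathcal D^*(q)$ is the middle term of \eqref{eq:rough}. Likewise, $\mathcal D_0^*$ is the corresponding remainder for the source $\mu_0$ at the target $G^0(\psi)$.

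By \eqref{eq:chi} we have $\lambda G^0(\psi)\ge\nu/\chi>0$, and so $|q|/\lambda\le G^0(\psi)/2$. We can therefore apply \eqref{eq:taylor} for $\mu_0$ with $r=\frac12$ on both sides, using Remark~\ref{rem:one} if $t=1$. This gives \eqref{eq:rough}.
\end{proof}

By a \emph{transport solve} we mean the computation of $\psi$ and $DG^0(\psi)$ for a given $\nu$. This is an ordinary semi-discrete problem with fixed marginals, followed by the assembly of one Hessian.

\section{Newton Steps in the Free Marginal}\label{sec:newton}

In this section and the next, we assume that
\begin{equation}\label{eq:F}
F=F_0+\sum_{i=1}^m\alpha_iW_2^2(\rho_i,\cdot)\ ,\qquad m\ge0\ ,\quad\alpha_i\ge0\ .
\end{equation}
Here $F_0:\Delta\to\R\cup\{\infty\}$ is convex and lower semi-continuous, and $\mu,\rho_1,\dots,\rho_m$ are $\chi$-log-concave. The case $m=0$ already allows any convex lower semi-continuous $F$. We separate the other transport terms because they too will be replaced by quadratic models.

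Say that a convex differentiable function $g$ on $\Delta^\circ$ \emph{has $\chi$-models} if for each $\nu\in\Delta^\circ$ there is a nonnegative quadratic form $Q_\nu$ on $V$ such that
\begin{equation}\label{eq:model}
\frac1{4\chi}Q_\nu(q)\le g(\nu+q)-g(\nu)-\langle\nabla g(\nu),q\rangle\le Q_\nu(q)\qquad\text{whenever }|q|\le\frac\nu{2\chi}\ .
\end{equation}
This property is preserved by nonnegative linear combinations. By Theorem~\ref{thm:rough} it holds for $T_t$ and for each $W_2^2(\rho_i,\cdot)$. It also holds for the barrier
\[
B(\nu)=-\frac1N\sum_j\log\nu_j\ ,\qquad\text{with}\quad Q_\nu(q)=\frac1N\sum_j(q_j/\nu_j)^2\ ,
\]
because $\phi(x)=x-\log(1+x)$ satisfies $x^2/4\le\phi(x)\le x^2$ for $|x|\le\frac12$.

Let $f=g+P$, where $g$ has $\chi$-models and $P$ is convex and lower semi-continuous. Let $\nu\in\Delta^\circ$ with $P(\nu)<\infty$. The \emph{Newton step for $f$ from $\nu$} is $\nu^+=\nu+q^+$, where $q^+$ solves
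\begin{equation}\label{eq:step}
\boxed{\ \min_{q\in V,\ |q|\le\nu/(2\chi)}\ M(q):=\langle\nabla g(\nu),q\rangle+Q_\nu(q)+P(\nu+q)-P(\nu)\ .\ }
\end{equation}
We always place the transport terms and the barrier in $g$, and $F_0$ and any constraints in $P$. A step then requires $m+1$ transport solves and the minimization \eqref{eq:step}.

\begin{lem}\label{lem:step}
Let $\bar\nu\in\Delta^\circ$ and $\theta\in(0,1]$ satisfy $P(\bar\nu)<\infty$ and $\theta|\bar\nu-\nu|\le\nu/(2\chi)$. Then
\[
f(\nu^+)-f(\bar\nu)\le\Big(1-\frac\theta{4\chi}\Big)\big(f(\nu)-f(\bar\nu)\big)\ .
\]
Moreover, $Q_\nu(q^+)\le f(\nu)-f(\nu^+)$.
\end{lem}

\begin{proof}
Put $\bar q=\theta(\bar\nu-\nu)$ and $s=1/(4\chi)$. The upper bound in \eqref{eq:model} gives $f(\nu^+)-f(\nu)\le M(q^+)\le M(s\bar q)$. We now use, in turn, the convexity of $P$, the lower bound in \eqref{eq:model}, and the convexity of $f$:
\begin{align*}
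M(s\bar q)&\le s\big[\langle\nabla g(\nu),\bar q\rangle+sQ_\nu(\bar q)+P(\nu+\bar q)-P(\nu)\big]\\
&\le s\big[f(\nu+\bar q)-f(\nu)\big]\le s\theta\big[f(\bar\nu)-f(\nu)\big]\ .
\end{align*}
This proves the first claim. Since $M-Q_\nu$ is convex and $q^+$ minimizes $M$ over a convex set containing $0$, we have $0=M(0)\ge M(q^+)+Q_\nu(q^+)$. This proves the second.
\end{proof}

\begin{thm}\label{thm:newton}
Assume \eqref{eq:F} and let $t\in(0,1]$. Suppose that $J_t$ has a minimizer $\nu^*$ with $\underline\nu\le\nu^*\le\kappa\underline\nu$, for a given positive vector $\underline\nu$. Add the constraint $\nu\ge\underline\nu$ to $F_0$, and start from any $\nu^0$ at which the result is finite. Then the Newton iterates for $J_t$ satisfy
\[
J_t(\nu^k)-\min J_t\le\Big(1-\frac1{8\chi^2\kappa}\Big)^k\big(J_t(\nu^0)-\min J_t\big)\ .
\]
\end{thm}

\begin{proof}
Every iterate satisfies $\nu^*\le\kappa\underline\nu\le\kappa\nu^k$, and hence $|\nu^*-\nu^k|\le\kappa\nu^k$. Apply Lemma~\ref{lem:step} with $\bar\nu=\nu^*$ and $\theta=1/(2\chi\kappa)$.
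\end{proof}

For instance, if each mass of $\nu^0$ is within a factor two of the optimal one, we may take $\underline\nu=\nu^0/2$ and $\kappa=4$. Neither this region of convergence nor the rate depends on $N$, $Y$, $d$, $t$ or $F_0$.

\begin{rem}[Inexact solves]
The theorems are stated for exact transport solves, but the step is stable. Suppose a solver returns $\psi$ with $G(\psi)=\tilde\nu$, where $z=\nu-\tilde\nu$ satisfies $|z|\le\epsilon\tilde\nu$ and $\epsilon\le1/(4\chi)$. Apply \eqref{eq:rough} at $\tilde\nu$ to $q+z$ and to $z$, and subtract. This gives \eqref{eq:model} for $T_t$ with $\psi$, $2Q_{\tilde\nu}$ and $4\chi$ in place of $\nabla g(\nu)$, $Q_\nu$ and $\chi$, up to an additive error $2Q_{\tilde\nu}(z)$. Applying \eqref{eq:rough} to $\pm z/(2\chi\epsilon)$ bounds this error by $32\chi^3\epsilon^2(\max T_t-\min T_t)$. The error enters the first conclusion of Lemma~\ref{lem:step} at most twice.
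\end{rem}

\section{Following the Governing ODE}\label{sec:ode}

Let $\uu=\frac1N\mathbf 1$ and assume $F(\uu)<\infty$. We shall see that for $t\in(0,1)$ problem \eqref{eq:primal} has a unique solution $\nu(t)\in\Delta^\circ$. If $F$ is $\mathcal C^2$, differentiating the optimality condition gives the following equation on $V$:
\[
\big[D^2T_t(\nu)+tD^2F(\nu)\big]\nu'+\partial_t\nabla T_t(\nu)+\nabla F(\nu)=0\ ,\qquad\nu(0)=\uu\ .
\]
This is the ODE of \cite{CNOP}, written in the variable $\nu=G(\psi)$. We follow its trajectory by taking one Newton step at each time node. No smoothness of $F$ is needed for this.

Set $\Lambda=2+\log N$ and $\KL(\nu|\nu')=\sum_j\nu_j\log(\nu_j/\nu_j')$. Fix a barrier weight $b\in[0,1]$. For $\beta=t/(1-t)>0$ define
\[
f_\beta=\frac{J_t}{1-t}+bB\ ,\qquad\gap_\beta(\nu)=f_\beta(\nu)-\min f_\beta\ .
\]

\begin{lem}\label{lem:gap}
The function $f_\beta$ has a unique minimizer $\hat\nu$, which lies in $\Delta^\circ$. For $\nu\in\Delta^\circ$ and $0<h\le u\le1/\Lambda$,
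\begin{align}
\gap_\beta(\nu)&\ge\KL(\nu|\hat\nu)+\frac bN\sum_j\phi\Big(\frac{\nu_j}{\hat\nu_j}-1\Big)\ ,\label{eq:growth}\\
\gap_{(1+h)\beta}(\nu)&\le\Big(1+h+\frac hu\Big)\gap_\beta(\nu)+6hu\Lambda^2\ .\label{eq:transfer}
\end{align}
\end{lem}

\begin{proof}
We work with plans. Put
\[
C(\gamma)=\int c\dd\gamma+F(\nu_\gamma)\ ,\qquad R(\gamma)=\Ent(\gamma)+bB(\nu_\gamma)\ ,\qquad\Phi_\beta=\beta C+R\ .
\]
Then $f_\beta(\nu)=\min\{\Phi_\beta(\gamma):\nu_\gamma=\nu\}$. A minimizer $\hat\nu$ exists by lower semi-continuity; let $\hat\gamma$ be its optimal plan.

If $b>0$, clearly $\hat\nu\in\Delta^\circ$. Suppose that $b=0$ and $\hat\nu_j=0$. Moving $\hat\gamma$ a fraction $s$ of the way to $\mu\otimes\uu$ then changes $\Phi_\beta$ by at most $\frac sN\log s+O(s)$, which is negative for small $s$. So $\hat\nu\in\Delta^\circ$ in all cases. Thus $\hat\gamma$ is given by $\hat p=\pi(\cdot,\hat\psi)$ for some $\hat\psi$, and $\log\hat p$ is $\mu$-integrable.

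Let $\gamma$ be a plan with $\Phi_\beta(\gamma)<\infty$, given by the map $p$. Put $\xi=\nu_\gamma/\hat\nu-1$ and $Z=-\log\hat p\ge0$. Then $R(\gamma)-R(\hat\gamma)=D-\ell$, where
\[
D=\int\KL(p|\hat p)\dd\mu+\frac bN\sum_j\phi(\xi_j)\ ,\qquad
\ell=\int\langle p-\hat p,Z\rangle\dd\mu+\frac bN\sum_j\xi_j\ .
\]
The derivative of $R$ at $\hat\gamma$ in the direction $\gamma-\hat\gamma$ is $-\ell$. Minimality of $\hat\gamma$ and convexity of $C$ give $\beta(C(\gamma)-C(\hat\gamma))\ge\ell$. Therefore
\begin{equation}\label{eq:excess}
0\le D\le\mathcal E(\gamma):=\Phi_\beta(\gamma)-\Phi_\beta(\hat\gamma)\ .
\end{equation}
With the joint convexity of $\KL$, this proves \eqref{eq:growth} and uniqueness.

Next we bound $\ell$. Since $\langle\hat p,e^Z\rangle=N$, Jensen's inequality gives $\langle\hat p,e^{Z/\Lambda}\rangle\le N^{1/\Lambda}\le e$. Let $s=\pm u$. The Gibbs variational inequality, the bound $\log y\le y-1$ and the exponential series yield
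\begin{align*}
s\langle p-\hat p,Z\rangle-\KL(p|\hat p)&\le\langle\hat p,e^{sZ}-1-sZ\rangle\\
&\le u^2\Lambda^2\langle\hat p,e^{Z/\Lambda}-1\rangle\le2u^2\Lambda^2\ .
\end{align*}
Also $s\xi_j-\phi(\xi_j)\le\sup_x(sx-\phi(x))=\phi(-s)\le u^2$. Summing these bounds gives
\[
u|\ell|\le D+3u^2\Lambda^2\ .
\]

Finally, $\Phi_{(1+h)\beta}=(1+h)\Phi_\beta-hR$, so that
\[
\Phi_{(1+h)\beta}(\gamma)-\Phi_{(1+h)\beta}(\hat\gamma)=(1+h)\mathcal E(\gamma)-hD+h\ell\ .
\]
By \eqref{eq:excess} and $h\le u$, the right-hand side lies between $-3hu\Lambda^2$ and $(1+h+h/u)\mathcal E(\gamma)+3hu\Lambda^2$. We use the upper bound for the plan that attains $f_\beta(\nu)$, and the lower bound for a minimizer of $\Phi_{(1+h)\beta}$. Subtracting gives \eqref{eq:transfer}.
\end{proof}

We can now describe the scheme. Fix a tolerance $\omega\in(0,1]$ and a positive number
\[
\Omega\ge\int c\dd(\mu\otimes\uu)+F(\uu)-\min J_1\ .
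\]
The remaining parameters are chosen in one of two ways.
\begin{itemize}
\item[(A)] \emph{No further assumption.} Take
\[
b=\omega\ ,\qquad\vartheta=\frac1{4\chi}\ ,\qquad\eta=\frac\omega{64\chi^2N}\ .
\]
\item[(B)] \emph{Bounded masses.} Suppose $a\uu\le\nu(t)\le\kappa a\uu$ for all $t\in(0,1)$, with given $a>0$ and $\kappa$. Add the constraint $\nu\ge a\uu$ to $F_0$. It holds at $\uu$ and does not change the trajectory. Take
\[
b=0\ ,\qquad\vartheta=\frac1{8\chi^2\kappa}\ ,\qquad\eta=\omega\ .
\]
\end{itemize}
In both cases set
\[
h=\frac{\vartheta\sqrt\eta}{7\Lambda}\ ,\qquad\beta_k=\frac\eta\Omega(1+h)^{k-1}\ ,\qquad t_k=\frac{\beta_k}{1+\beta_k}\ .
\]
Start from $\nu^0=\uu$, and let $\nu^k$ be the Newton step \eqref{eq:step} for $f_{\beta_k}$ from $\nu^{k-1}$.

\begin{thm}\label{thm:path}
Assume \eqref{eq:F} and $F(\uu)<\infty$. For every $k\ge1$,
\begin{equation}\label{eq:track}
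J_{t_k}(\nu^k)-\min J_{t_k}\le2\omega(1-t_k)\ ,\qquad J_1(\nu^k)-\min J_1\le\frac\Lambda{\beta_k}\ ,
\end{equation}
and
\begin{equation}\label{eq:order}
\|\nu^k-\nu(t_k)\|_1\le2\sqrt\omega=
\begin{cases}448\,\chi^2\sqrt N\,\Lambda h&\text{in case (A)}\ ,\\ 112\,\chi^2\kappa\,\Lambda h&\text{in case (B)}\ .\end{cases}
\end{equation}
In particular, with $\omega=1$ and $0<\delta\le\Omega$, scheme (A) minimizes $W_2^2(\mu,\cdot)+F$ to within $\delta$ in
\[
O\Big(\chi^2\sqrt N\,\log N\,\log\frac{\chi N\Omega}\delta\Big)
\]
steps, with an absolute implied constant. In case (A) the box constraint in \eqref{eq:step} is never active.
\end{thm}

\begin{proof}
We first show that a step taken from $\nu$ with $\gap_\beta(\nu)\le\eta$ satisfies
\begin{equation}\label{eq:contract}
\gap_\beta(\nu^+)\le(1-\vartheta)\eta\ .
\end{equation}
In case (B) this is Theorem~\ref{thm:newton}. In case (A), put $\xi=\nu/\hat\nu-1$. By \eqref{eq:growth}, $\phi(\xi_j)\le1/(64\chi^2)$ for every $j$. Since $\phi(x)\ge\min(x^2/4,1/16)$, we get
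\begin{equation}\label{eq:close}
|\xi_j|\le\frac1{4\chi}\ ,\qquad\text{and hence}\qquad|\hat\nu-\nu|\le\frac\nu{3\chi}\ .
\end{equation}
Lemma~\ref{lem:step} applies with $\bar\nu=\hat\nu$ and $\theta=1$, which gives \eqref{eq:contract}. The same lemma gives $\frac\omega N\sum_j(q_j^+/\nu_j)^2\le Q_\nu(q^+)\le\eta$. So $|q^+|\le\nu/(8\chi)$, and the box is inactive.

We now prove by induction that $\gap_{\beta_k}(\nu^{k-1})\le\eta$. In the notation of the previous proof, $\mu\otimes\uu$ minimizes $R$, and $C(\mu\otimes\uu)-\inf C\le\Omega$. Hence $\gap_{\beta_1}(\uu)\le\beta_1\Omega=\eta$. For the induction step take $u=4h/\vartheta$. Then $h\le u\le1/\Lambda$ and $h\le\vartheta/4$. By \eqref{eq:contract} and \eqref{eq:transfer},
\[
\gap_{\beta_{k+1}}(\nu^k)\le\Big(1+\frac\vartheta2\Big)(1-\vartheta)\eta+\frac{24}{49}\vartheta\eta\le\eta\ .
\]
This completes the induction, and shows that $\gap_{\beta_k}(\nu^k)\le\eta$ for all $k$.

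In case (B) the first bound of \eqref{eq:track} follows at once. In case (A) we must remove the barrier. Write $f^0=J_{t_k}/(1-t_k)$, and let $\hat\nu$ minimize $f^0+\omega B$. By \eqref{eq:close},
\[
f^0(\nu^k)-f^0(\hat\nu)=\gap_{\beta_k}(\nu^k)+\frac\omega N\sum_j\log\frac{\nu^k_j}{\hat\nu_j}\le\eta+\frac\omega4\le\omega\ .
\]
For every $\nu'\in\Delta$, the optimality condition at $\hat\nu$ gives
\[
f^0(\hat\nu)-f^0(\nu')\le\omega\langle\nabla B(\hat\nu),\nu'-\hat\nu\rangle=\omega\Big(1-\frac1N\sum_j\frac{\nu_j'}{\hat\nu_j}\Big)\le\omega\ .
\]
Adding the two proves the first bound of \eqref{eq:track}. The second follows from it and from $tJ_1-(1-t)\log N\le J_t\le tJ_1$.

Next, \eqref{eq:growth} with $b=0$ gives $\KL(\nu^k|\nu(t_k))\le2\omega$. Pinsker's inequality then gives \eqref{eq:order}. Finally, $\Lambda/\beta_k\le\delta$ as soon as $k\ge1+\frac2h\log\frac{\Lambda\Omega}{\eta\delta}$, which is the stated number of steps.
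\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Variational problems}

\paragraph{Hedonic pricing and barycenters.}
Take $F_0=0$ in \eqref{eq:F}. The case $m=1$ is the fourth test problem of \cite{CNOP} with quadratic cost. Larger $m$ gives the barycenter of $m+1$ densities restricted to $Y$. Optimal masses may vanish, and $F^*$ is not strongly convex, but scheme (A) applies. Since the box is inactive, a step consists of $m+1$ independent transport solves and one linear system on $V$. The number of steps depends on $m$ only through $\Omega$.

\paragraph{Congestion and interaction.}
Scheme (A) also applies to $F(\nu)=\sum_jU_j(\nu_j)+\langle\nu,S\nu\rangle$. Here $S$ is positive semidefinite, and each $U_j$ is convex, lower semi-continuous and finite at $1/N$. This includes convex Cournot--Nash problems, porous medium energies and hard capacity constraints.

\paragraph{Entropy.}
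Let $F(\nu)=\sum_j\nu_j\log\nu_j$, and suppose that $|c_j-c_k|\le\Omega_0$ on the support of $\mu$. At the solution, $\psi+t\log\nu$ is constant. The formula for $\pi$ then gives
\[
(1-t)\log\frac{\nu_j}{\nu_k}\le\psi_j-\psi_k+t\Omega_0=-t\log\frac{\nu_j}{\nu_k}+t\Omega_0\ .
\]
So $\nu_j\le e^{\Omega_0}\nu_k$, and (B) holds with $a=e^{-\Omega_0}$ and $\kappa=e^{2\Omega_0}$. The scheme converges at first order, uniformly as $t\to1$, with a constant that is only logarithmic in $N$. The uniform and truncated Gaussian sources of \cite{CNOP} both have $\chi=1$.

\subsection{Sharpness}

\paragraph{The constant.}
Take $t=0$, $N=2$, $\nu=(s,1-s)$ and $q=(1,-1)$. Then
\[
|D^3T_0[q,q,q]|=|1-2s|\,\osc(q/\nu)\,D^2T_0[q,q]\ .
\]
So the best constant in \eqref{eq:main} lies in $[1,\frac32]$. We have not determined it.

\paragraph{The regularity.}
Let $\mu$ be uniform on $[-1,1]^2$. Give mass $\frac14+s$ to each of $\pm(1,1)$ and mass $\frac14-s$ to each of $\pm(1,-1)$. Assign potentials $2u\ge0$ and $-2u$ to these two pairs. The cell of $(1,-1)$ is then $\{x_1\ge u,\ x_2\le-u\}$, so $(1-u)^2=1-4s$. The cost $w(s)$ is even and $w'(s)=8u$ for $s\ge0$. Hence $w''(s)=16(1-4|s|)^{-1/2}$, which has a corner at $0$. Thus $\mathcal C^{2,1}$ cannot be improved to $\mathcal C^3$ in Theorem~\ref{thm:limit}.

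\paragraph{The hypothesis.}
Let $d=1$, $Y=\{0,1\}$ and $\nu=(s,1-s)$. The second derivative of $T_1$ in $s$ is $2/\mu(x_s)$, where $\mu(x_s)$ is the density at the $s$-quantile. A jump in the density produces a jump in this derivative. So two-sided bounds on the density cannot replace log-concavity in Theorem~\ref{thm:limit}, although they suffice for Theorems~\ref{thm:rough}, \ref{thm:newton} and~\ref{thm:path}.

\begin{thebibliography}{99}
\small

\bibitem{ARSY} P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian and K.~Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. \emph{SODA}, 2024. arXiv:2311.02172.

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011).

\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4 (2010).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

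\bibitem{BK} M.~Bansil and J.~Kitagawa. A Newton algorithm for semi-discrete optimal transport with storage fees. \emph{SIAM J. Optim.} 31 (2021).

\bibitem{BCMO} J.-D. Benamou, G.~Carlier, Q.~M\'erigot and \'E.~Oudet. Discretization of functionals involving the Monge--Amp\`ere operator. \emph{Numer. Math.} 134 (2016). arXiv:1408.4536.

\bibitem{BC} A.~Blanchet and G.~Carlier. Optimal transport and Cournot--Nash equilibria. \emph{Math. Oper. Res.} 41 (2016).

\bibitem{CNOP} A.~Cances, L.~Nenna, D.~Omarov and B.~Pass. Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport. arXiv:2604.03780, 2026.

\bibitem{CN} A.~Caplin and B.~Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. \emph{Econometrica} 59 (1991).

\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.

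\bibitem{Del} A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}, 2022.

\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172 (2023).

\bibitem{Eke} I.~Ekeland. An optimal matching problem. \emph{ESAIM Control Optim. Calc. Var.} 11 (2005).

\bibitem{GS} A.~Gonz\'alez-Sanz and S.~Sheng. Linearization of Monge--Amp\`ere equations and data science applications. arXiv:2408.06534, 2024.

\bibitem{HNP} J.~Z.-G. Hiew, L.~Nenna and B.~Pass. An ordinary differential equation for entropic optimal transport and its linearly constrained variants. arXiv:2403.20238, 2024.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29 (1998).

\bibitem{KSJ} S.~P. Karimireddy, S.~U. Stich and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

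\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.} 21 (2019).

\bibitem{Loe} G.~Loeper. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations} 22 (2005).

\bibitem{McC} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).

\bibitem{MT} Q.~M\'erigot and B.~Thibert. Optimal transport: discretization and algorithms. \emph{Handbook of Numerical Analysis} 22, 2021.

\bibitem{NOP} L.~Nenna, D.~Omarov and B.~Pass. Characterizing and computing solutions to regularized semi-discrete optimal transport via an ordinary differential equation. arXiv:2504.03030, 2025.

\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Pey} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

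\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem{TKC} Q.~Tran-Dinh, A.~Kyrillidis and V.~Cevher. An inexact proximal path-following algorithm for constrained convex minimization. \emph{SIAM J. Optim.} 24 (2014).

\bibitem{Vai} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73 (1996).

\end{thebibliography}

\end{document}
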